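# Tight Unconditional Lower Bounds for Guarantee and Safety Synthesis in LTLf+ and PPLTL+

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesizers for LTLf+ and PPLTL+ solve a game on a product of automata, and use symbolic or on-the-fly techniques to avoid paying for all of its states. We prove, without any complexity assumption, that no deterministic random-access algorithm achieves this in the worst case. Synthesis needs $2^\ell/\mathrm{poly}(\ell)$ steps for one PPLTL guarantee with $\ell$ temporal subformulas. For every fixed $k$, it needs $s^k/\mathrm{polylog}(s)$ steps for $k$ LTLf guarantees with $s$-state DFAs. On these instances, the explicit construction matches both bounds.

When the game is played in a given domain, we obtain a lower bound for individual formulas. For every non-degenerate positive combination of atoms over disjoint propositions, some polynomial-size domain forces time close to the product of the atoms' *capacities*, which count reusable states. This determines the exact base of the exponential for conjunctions of any fixed safety pattern whose nonempty residuals are mutually reachable. The proofs rest on a simulation of $2^b/\mathrm{poly}(b)$ random-access steps by a game with only $b$ bits of memory.

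## 1 Introduction

We ask whether a synthesizer can run in much less time than its game arena has states.

The logics LTLf+ and PPLTL+ (Aminof et al. 2025) describe infinite traces by Boolean combinations of guarantee, safety, recurrence and persistence atoms, each built from a finite-trace formula. The solvers of Hausmann et al. (2025) translate each atom into a DFA, take the product, and solve an Emerson-Lei or Manna-Pnueli game on it.

The cost of this method comes from the objective and from the arena. The first source has received much attention. Manna-Pnueli games remove guarantee and safety atoms from the nested fixpoints. Universal trees speed up what remains (Hausmann, Jurdziński, and Piterman 2026), and a factorial dependence on the number of events is necessary under the Exponential Time Hypothesis (Casares et al. 2024). For combinations of guarantee and safety atoms, which now have dedicated solvers (De Giacomo et al. 2026; Duret-Lutz et al. 2026), the game is solvable in linear time. There the arena is the only cost left.

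Must the arena be paid for in full? Lower bounds on automata do not tell us, since a solver need not build an automaton. Completeness for EXPTIME does not tell us either: it is compatible with a solver that always runs in the square root of the size of the product. Unconditional bounds of the form $n^{\Omega(k)}$ are known for pebble games and intersection problems (Adachi, Iwata, and Kasai 1984; Berkholz 2012; Swernofsky and Wehar 2015), but they lose a constant factor in the exponent. Tight bounds for games have been derived from conjectures such as the Strong Exponential Time Hypothesis, SETH (Chatterjee et al. 2016).

Why is a factor lost? In the classical simulation of time by alternating space (Chandra, Kozen, and Stockmeyer 1981), a position of the game names both a time and a memory cell. For Turing machines, oblivious simulation avoids this (Pippenger and Fischer 1979). However, linear-time game solvers and BDD packages use random access, and the known simulations of random access by tapes have quadratic cost.

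We remove the loss using an idea from cryptography. Heath, Kolesnikov, and Ostrovsky (2023) and Heath (2023) showed that circuits with cycles simulate random-access machines with polylogarithmic overhead, by routing memory requests in a data-dependent order. The plan of our simulation is theirs. We give a self-contained construction with the further property that a game can walk through the circuit while storing only one name, which it updates in place. We then show that the automata of a formula can hold this name almost without waste.

We prove the following results, with all lower bounds applying to deterministic algorithms:

- Games with $b$ bits of memory simulate $2^b/\mathrm{poly}(b)$ steps of a random-access machine with $\mathrm{poly}(b)$-bit words (Theorem 1).
- Synthesis needs $2^\ell/\mathrm{poly}(\ell)$ steps for a PPLTL guarantee with $\ell$ temporal subformulas. It needs $s^k/\mathrm{polylog}(s)$ steps for a fixed number $k$ of LTLf guarantees with $s$-state DFAs (Theorem 3).
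- Consider any formula whose atoms have disjoint propositions, all influence its value, and can be kept waiting (Definition 2). Every solver needs time close to the capacity of this formula on some small domain (Theorem 4). The atoms may belong to any of the four classes.
- This bound is tight for conjunctions of any fixed safety pattern whose nonempty residuals are mutually reachable (Theorem 5).

To our knowledge, these are the first unconditional time lower bounds for reactive synthesis that match the exponent of the standard algorithm. Only the complementary Proposition 2 uses a conjecture.

## 2 Preliminaries

**LTLf+ and PPLTL+.** Let $\Phi$ be a formula of LTLf or PPLTL. The *atoms* $\exists\Phi$ (guarantee), $\forall\Phi$ (safety), $\forall\exists\Phi$ (recurrence) and $\exists\forall\Phi$ (persistence) hold on an infinite trace if $\Phi$ holds on some, all, infinitely many, and almost all nonempty prefixes, respectively. A formula is $\Psi=\varphi(\psi_1,\dots,\psi_k)$, where $\varphi$ is a positive Boolean formula and the $\psi_i$ are atoms.

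In each round of the *synthesis* game, the system sets its propositions and then the environment sets the others. Our lower bounds already hold for deciding whether the system can enforce $\Psi$.

**Automata.** The DFA of $\Phi$ yields a deterministic Büchi or co-Büchi automaton for the atom, with acceptance on states (Aminof et al. 2025). We write $L(q)$ for the language accepted from state $q$. A letter *fixes* $q$ if it labels a self-loop on $q$.

The *residuals* of $L\subseteq\Sigma^\omega$ are the languages $u^{-1}L$. For a guarantee or safety language, they are the states of its *minimal automaton*. A run of this automaton accepts if it reaches $\Sigma^\omega$ (guarantee) or avoids $\emptyset$ (safety).

**Domains.** A *domain* is a finite game arena without dead ends, with an initial node, and with a set of propositions at each node. The system wins the *domain game* for $\Psi$ if it can ensure that the trace of the play satisfies $\Psi$.

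**Algorithms.** A *program* is a deterministic random-access machine with finitely many registers, a read-only input, and a memory of natural numbers that is initially zero. It can load, store, read an input symbol, branch, accept and reject. It can also apply operations from a fixed finite set of polynomial-time functions, including the usual arithmetic. Each instruction takes one step.

An *algorithm* is a program for which there is a constant $\gamma\ge1$ such that every halting computation of $t$ steps on an input of length $n$ uses only numbers of at most $\log^\gamma(n+t+4)$ bits. This covers Turing machines, and word RAMs whose word length is polylogarithmic in the running time. Running one algorithm on the output of another costs a constant factor. Logarithms are binary.

## 3 Computation via Bit Games

**Definition 1.** A *bit game* with $b$ bits is a finite graph of *locations*, one of them initial. Each location belongs to Prover or Refuter and has one or two successors. It may carry one action $\mathsf{write}(i,\beta)$ or $\mathsf{assert}(i,\beta)$, where $i<b$ and $\beta\in\{0,1\}$. Two final locations, $\mathsf{win}$ and $\mathsf{lose}$, have only self-loops and no actions.

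The actions operate on a memory of $b$ bits, initially zero. Prover wins a play if it reaches $\mathsf{win}$ with no failed assertion, and Refuter wins all other plays. The size $|G|$ of the game is $b$ plus the number of locations.

A bit is read by letting Prover choose between two assertions. Hence the memory, viewed as a number, can be decremented modulo $2^b$ using $O(b)$ locations. An attractor computation solves a bit game in time $2^b|G|^{O(1)}$.

Fix a program $P$, an input $x$ and numbers $w,b\ge3$. Assume that $P$ halts on $x$ within $2^b/(24w)$ steps and uses only numbers below $2^w$. Put $h=b-1$ and $T=2^{b-2}$. We construct a bit game for this computation, in time polynomial in $|P|+|x|+w+b$.

**Step 1.** We first arrange that nothing is read twice, using path copying (Sarnak and Tarjan 1986).

**Lemma 1.** *One can construct in polynomial time a bit string $C_0$ and Boolean circuits $\mathsf{Addr}$ and $\mathsf{Step}$ with the following properties. Put*
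$$a_t=\mathsf{Addr}(t,C_t)\quad(t<T),\qquad C_{t+1}=\mathsf{Step}(t,C_t,C_{a_t})\quad(t<T-1),$$
*where $C_z$ is the zero string for $z\ge T$. Then for each $t$ we have $a_t\le t$ or $a_t=T+t$, and the $a_t$ are pairwise distinct. The first bit of $C_{T-1}$ is 1 if and only if $P$ accepts $x$.*

*Proof.* Represent the memory of $P$ by a binary tree of depth $w$. Its leaves hold the memory words, and a missing subtree stands for zeros. Each tree node is stored in a field of some $C_t$ and is referred to by the number $t$. Besides this field, $C_t$ holds an answer bit, the program counter, the registers, a reference to the root, a phase counter, and a buffer for $w+1$ nodes. The input $x$ is built into the circuits.

One instruction is simulated in $2w+3$ steps. The first $w+1$ steps request the nodes on the path to the accessed address, which we take to be 0 if the instruction does not access memory. One step executes the instruction. The last $w+1$ steps store fresh copies of these nodes, from the leaf upwards. Each fresh inner node refers to its fresh child and to its unchanged other child. Any step that needs no stored node requests the dummy address $T+t$.

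Before each instruction, the nodes reachable from the root are stored at distinct times, none of which has been requested. This invariant is preserved because every requested node is replaced. So the requests are distinct.

The simulation ends within $3w\cdot2^b/(24w)=T/2\le T-1$ steps. From then on the answer bit is kept, and only dummy requests are made. All strings have polynomial length and all updates take polynomial time, which gives the circuits. ∎

**Step 2.** A game with $b$ bits cannot store both $t$ and $a_t$. We therefore turn $t$ into $a_t$ one bit at a time, in such a way that every intermediate number still identifies $t$.

Note that $a_t<2^h$. For $0\le d\le h$, write $t'\sim_d t$ if $\lfloor a_{t'}/2^d\rfloor=\lfloor a_t/2^d\rfloor$, and put
$$r_d(t)=|\{t'<t\mid t'\sim_d t\}|,\qquad p_d(t)=2^d\lfloor a_t/2^d\rfloor+r_d(t).$$
Since the addresses are distinct, $r_d(t)<2^d$. So each $p_d$ is injective, with $p_h(t)=t$ and $p_0(t)=a_t$.

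Number bits from 0, starting with the least significant, and let $d\ge1$. If $r_d(t)>0$, then $p_d(t)-1=p_d(t')$, where $t'$ is the predecessor of $t$ in its $\sim_d$-class. Counting the earlier members of the class gives
$$r_{d-1}(t)=\begin{cases}0&\text{if }r_d(t)=0,\\ r_{d-1}(t')+1&\text{if }r_d(t)>0\text{ and }a_t,a_{t'}\text{ agree in bit }d-1,\\ r_d(t)-r_{d-1}(t')-1&\text{otherwise.}\end{cases}\tag{1}$$

The *route* of $t$ in stage $d$ is a sequence of $b$-bit numbers $z_{d,0}(t),\dots,z_{d,d+2}(t)$. It starts with $p_d(t)$, and each further number results from one of the following $d+2$ writes:

- First copy bit $d-1$ of $a_t$ into the spare bit $h$.
- Then overwrite bits $0,1,\dots,d-1$, in this order, with those of $p_{d-1}(t)$.
- Finally clear bit $h$.

The numbers $p_d(t)$ and $p_{d-1}(t)$ agree from bit $d$ upwards, so $z_{d,d+2}(t)=p_{d-1}(t)$. The next lemma is the classical packing argument for butterfly networks (Leighton 1992).

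**Lemma 2.** *Each map $z_{d,j}$ is injective.*

*Proof.* For $j\le1$ the number $z_{d,j}(t)$ determines $p_d(t)$, and for $j\ge d+1$ it determines $p_{d-1}(t)$. In the remaining cases, $i=j-1$ low bits have been overwritten, with $1\le i\le d-1$.

Suppose that $t'<t$ have the same image. Bits $d,\dots,h$ show that $t'\sim_{d-1}t$. Bits $i,\dots,d-1$ show that $r_d(t)-r_d(t')<2^i$. As $\sim_{d-1}$ refines $\sim_d$,
$$0<r_{d-1}(t)-r_{d-1}(t')\le r_d(t)-r_d(t')<2^i.$$
But bits $0,\dots,i-1$ show that $r_{d-1}(t)\equiv r_{d-1}(t')\pmod{2^i}$, a contradiction. ∎

**Step 3.** We describe the computation by local rules. A *cell* consists of a *kind* and a *name* $z<2^b$. For $t<T$, $1\le d\le h$ and $0\le j\le d+2$, we assign the values
$$\mathsf{Conf}(z)=C_z,\qquad \mathsf{Req}_{d,j}(z_{d,j}(t))=(a_t,p_{d-1}(t)),\qquad \mathsf{Ans}_{d,j}(z_{d,j}(t))=C_{a_t}.$$
These are unambiguous by Lemma 2. All other cells are *undefined*.

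A *rule* for a kind has at most two *sources*. At name $z$, each source is a cell of a fixed kind whose name is $z$, or $z-1$ modulo $2^b$, or $z[i\leftarrow\beta]$ for fixed $i$ and $\beta$. A circuit computes a *guard* and a *result* from $z$ and the values of the sources. The rule *fires* at $z$ if its sources are defined and its guard is true.

Below, $i$ is the position written between $z_{d,j}$ and $z_{d,j+1}$. The bit written there is determined by the value of the $\mathsf{Req}_{d,j}$ cell.

1. $\mathsf{Conf}(z)$ has rules without sources for $z=0$ and for $z\ge T$. Under the guard $0<z<T$, its result is $\mathsf{Step}(z-1,\mathsf{Conf}(z-1),\mathsf{Ans}_{h,0}(z-1))$.
2. $\mathsf{Req}_{d,0}(z)$ takes its address from $\mathsf{Req}_{d+1,d+3}(z)$ if $d<h$. If $d=h$, the address is $\mathsf{Addr}(z,\mathsf{Conf}(z))$, under the guard $z<T$. The second component is computed by (1), with $r_d=z\bmod 2^d$. There is one rule guarded by $r_d=0$. Another is guarded by $r_d>0$ and has the further source $\mathsf{Req}_{d,0}(z-1)$.
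3. $\mathsf{Req}_{d,j+1}(z)$ has a rule for each $\beta$ that copies $\mathsf{Req}_{d,j}(z[i\leftarrow\beta])$. The guard says that this request writes the bit that $z$ has at position $i$.
4. $\mathsf{Ans}_{d,j}(z)$, for $j\le d+1$, has a rule for each $\beta$ that copies $\mathsf{Ans}_{d,j+1}(z[i\leftarrow\beta])$. The guard says that the second source, $\mathsf{Req}_{d,j}(z)$, writes $\beta$.
5. $\mathsf{Ans}_{d,d+2}(z)$ copies $\mathsf{Ans}_{d-1,0}(z)$ if $d>1$, and $\mathsf{Conf}(z)$ if $d=1$. Its second source is $\mathsf{Req}_{d,d+2}(z)$, which only has to be defined.

**Lemma 3.** *(a) If a rule fires at a cell, then the cell is defined and its value is the result of the rule. (b) The defined cells can be ordered so that at each of them some rule fires whose sources come earlier.*

*Proof.* (a) Rule 1 is the recurrence of Lemma 1, since $z_{h,0}(t)=t$. In Rule 2, the source that supplies the address identifies a time $t$ with $z=p_d(t)$. The further source, if present, belongs to the time $t'$ of (1).

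In Rules 3–5, the $\mathsf{Req}$ source identifies a time $t$. The guard of Rule 3 says that $z=z_{d,j+1}(t)$. The guard of Rule 4 says that the copied cell is the next one on the route of $t$, so its value is $C_{a_t}$. In Rule 5 we have $z=p_{d-1}(t)$, so again the copied value is $C_{a_t}$.

(b) Begin with the cells $\mathsf{Conf}(z)$ for $z\ge T$. Then, for $t=0,1,\dots,T-1$, list $\mathsf{Conf}(t)$, the $\mathsf{Req}$ cells of $t$ along its routes in stages $h,\dots,1$, and its $\mathsf{Ans}$ cells in the reverse order. The two sources not covered by the order within time $t$ and by Rule 1 are the request of $t'<t$ and $\mathsf{Conf}(a_t)$. Both come earlier, the latter by Lemma 1. ∎

**Step 4.** The memory of the game holds a name. The location holds a *claim*, consisting of a kind, an index $g$ and a bit $\beta$. The claim says that the cell of this kind and name is defined, and that bit $g$ of its value is $\beta$. The game begins by writing $T-1$ and claiming that the first bit of $\mathsf{Conf}(T-1)$ is 1.

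Prover defends a claim by choosing a rule. Refuter then has two options.

- He may doubt that a source is defined. The memory is changed to the name of that source, and Prover claims a value for its first bit.
- He may doubt that the guard is 1, or that bit $g$ of the result is $\beta$. The players then descend through the circuit. At each gate, Prover names input values that yield the claimed output, and Refuter selects one input.

If the descent reaches a constant or a bit of $z$, the claimed value is checked and the game ends. If it reaches a bit of a source, the memory is changed to the name of that source, and the claimed value becomes the new claim. The number of locations is polynomial.

**Theorem 1.** *Given $P$, $x$, and $w,b\ge3$ in unary, one can construct in polynomial time a bit game $G(P,x,w,b)$ with $b$ bits such that the following holds. If $P$ halts on $x$ within $2^b/(24w)$ steps and uses only numbers below $2^w$, then Prover wins if and only if $P$ accepts $x$.*

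*Proof.* If a claim is true, Prover chooses the rule from Lemma 3(b) and names only true values. Any next claim is true and concerns an earlier cell. So she reaches $\mathsf{win}$.

Suppose that a claim is false. By Lemma 3(a), every rule has an undefined source, a false guard, or a result that contradicts the claim. Refuter doubts an undefined source if there is one. Otherwise he doubts the wrong output and follows wrong values through the circuit. The play ends in a failed check or reaches another false claim, so Prover never wins. ∎

The theorem gives an exact form of the equality between exponential time and alternating space.

**Corollary 1.** *A language is decided by an algorithm in time $2^nn^{O(1)}$ if and only if it reduces in polynomial time to bit games with $n+O(\log n)$ bits.*

**Remark 1.** Plays from false claims can be infinite. A counter that cuts them off would need about $b$ more bits, and would halve the exponent in our bounds. The reductions below therefore have to give infinite plays to the right player.

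## 4 Lower Bounds for Synthesis

We now diagonalize, as in the time hierarchy theorem (Cook and Reckhow 1973). We need a version that holds for every $b$ and allows an arbitrary side input.

**Theorem 2.** *For every algorithm $\mathcal A$ there is a constant $c$ with the following property. Let $y$ be a string, let $b\ge3$, and put $\lambda=b+|y|$. Then there is a bit game $G$ with $b$ bits and size at most $\lambda^c$ such that $\mathcal A$, on input $(y,G)$, does not output the winner of $G$ within $2^b/\lambda^c$ steps.*

*Proof.* Let $\gamma$ be the constant that bounds the numbers used by $\mathcal A$. Define a program $D$ as follows. On input $x=(P,y,1^b)$, it puts $w=\lambda^{\gamma+1}$, constructs $G=G(P,x,w,b)$, and runs $\mathcal A$ on $(y,G)$. It accepts if and only if $\mathcal A$ names Refuter.

Consider the input $x=(D,y,1^b)$ and the resulting game $G$. The construction of $G$ takes $\lambda^{O(1)}$ steps and uses numbers of $O(\log\lambda)$ bits.

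Suppose that $\mathcal A$ names a player after $t\le2^b/\lambda^c$ steps. Then $D$ halts within $t\lambda^{O(1)}$ steps, which is at most $2^b/(24w)$ if $c$ is large. It uses numbers of $O(\lambda^\gamma)$ bits, which is at most $w$ if $\lambda$ is large. By Theorem 1, Prover wins $G$ if and only if $\mathcal A$ names Refuter. So the answer is wrong.

For the finitely many small values of $\lambda$, increase $c$ until $2^b/\lambda^c<1$. ∎

To turn a bit game $G$ into a synthesis problem, let the system encode a location in $\lceil\log|G|\rceil$ propositions in each round. The environment has one proposition, which selects the successor at Refuter's locations. A finite trace is *legal* if it starts in the initial location, follows edges in accordance with these selections, and has no failed assertion. Prover wins $G$ if and only if the system can force a legal prefix that ends in $\mathsf{win}$.

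Below, $\mathsf{win}$, $\mathsf{write}(i,\beta)$ and $\mathsf{assert}(i,\beta)$ also denote the propositional formulas for the corresponding sets of locations.

**Theorem 3.**

*(a) For every algorithm for PPLTL+ synthesis there is a constant $c$ such that, for all large $\ell$, it takes at least $2^\ell/\ell^c$ steps on some formula $\exists\Phi$. This formula has at most $\ell$ distinct temporal subformulas, at most $c\log\ell$ propositions, and length at most $\ell^c$.*

*(b) For every algorithm for LTLf+ synthesis and every $k\ge1$ there is a constant $c$ such that, for all large $s$, it takes at least $s^k/\log^cs$ steps on some formula $\exists\Phi_1\wedge\dots\wedge\exists\Phi_k$. Each $\Phi_j$ has a DFA with at most $s$ states, and the formula and its alphabet have size at most $\log^cs$. If $k\ge2$, the bound holds even when the DFAs are part of the input.*

*Proof.* (a) The current value of bit $i$ is given by $\neg\mathsf{write}(i,0)\;\mathsf S\;\mathsf{write}(i,1)$. Legality of the current round is a Boolean combination $\mathit{ok}$ of these $b$ formulas, the propositions, their previous values, and a test for the first round. Put $\Phi=\mathsf{win}\wedge\mathsf H\,\mathit{ok}$. This formula has $b+O(\log|G|)$ distinct temporal subformulas and is computable in polynomial time.

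Apply Theorem 2, with $y$ empty, to this translation followed by the synthesis algorithm. Take $b=\ell-\lceil c'\log\ell\rceil$ for a sufficiently large constant $c'$.

(b) Split the bits into $k$ groups of size at most $\lceil b/k\rceil$. Let $\Phi_j$ say that the trace starts correctly, follows edges correctly, and reaches $\mathsf{win}$. For each bit $i$ of group $j$, let it also contain the conjunct
$$\big(\neg\mathsf{assert}(i,1)\,\mathsf W\,\mathsf{write}(i,1)\big)\wedge\bigwedge_{\beta}\mathsf G\Big(\mathsf{write}(i,\beta)\to\big(\neg\mathsf{assert}(i,1-\beta)\,\mathsf W\,\mathsf{write}(i,1-\beta)\big)\Big),$$
where $\mathsf W$ is weak until. All $k$ atoms hold if and only if the trace reaches $\mathsf{win}$ and is legal up to that point.

A DFA for $\Phi_j$ stores the last letter and the bits of group $j$, so it has $2^{\lceil b/k\rceil}\cdot O(|G|)$ states. Apply Theorem 2 with $b=\lfloor k(\log s-c'\log\log s)\rfloor$. Writing down the DFAs takes $s\log^{O(1)}s$ steps, which is negligible when $k\ge2$. ∎

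Both bounds are tight. A formula as in (a) has a DFA with $O(2^\ell)$ states, and its game is solved in $2^\ell\ell^{O(1)}$ steps. Given DFAs as in (b), the product game is solved in $s^k\log^{O(1)}s$ steps. For each $k\ge2$, this is thus a problem in P whose optimal exponent is exactly $k$.

## 5 Lower Bounds for Individual Formulas

The formulas of Theorem 3 were designed to be hard. We now let the formula be given, and choose only the domain.

Let $\Psi=\varphi(\psi_1,\dots,\psi_k)$, where each atom comes with a deterministic Büchi or co-Büchi automaton over its own propositions. We write $\|\Psi\|$ for the length of $\Psi$ plus the sizes of the transition tables. This section uses only the automata, so it also applies to atoms that are not definable in LTL.

**Definition 2.** A *store* of an automaton is a nonempty set $S$ of reachable states such that:

1. the states of $S$ are mutually reachable;
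2. some letter fixes all of them;
3. they accept pairwise different languages;
4. an accepting cycle and a rejecting cycle are reachable from $S$, each containing a state with a self-loop.

The formula $\Psi$ is *separated* if its atoms have pairwise disjoint propositions, $\varphi$ depends on every argument, and every automaton has a store. Its *capacity* $\mathrm{cap}(\Psi)$ is the product of the sizes of the largest stores of its automata.

In the minimal automaton of a guarantee or safety atom, condition 4 only excludes the states $\emptyset$ and $\Sigma^\omega$. One cycle is given by condition 2, and the other is the sink.

**Example 1.** The safety atom "a buffer with $m$ places never overflows or underflows" has a store of size $m+1$, fixed by the letter that does nothing. The recurrence atom "every request is eventually granted" has a store of size 2. The guarantee atom "eventually $a$" has a largest store of size 1, because its bit cannot be reused.

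Fix a separated formula $\Psi$ and $0<\varepsilon<1$, and put $n=\|\Psi\|$. For each atom $i$, choose a largest store $S_i$ and a letter $e_i$ that fixes it. We show how a domain can run a bit game in these stores. Announcements that the opponent may challenge are standard in hardness proofs for games; see Chatterjee, Henzinger, and Horn (2011) for the EXPTIME-hardness of request-response games. Here we must in addition use nearly all combinations of states.

**Step 1.** The environment can refute an announced state $q$ when the true state is $p$ only by a continuation in $L(q)\setminus L(p)$. We therefore encode the memory by antichains.

Group the atoms greedily into *blocks*, closing a block as soon as the product $N$ of its store sizes reaches $(2n)^{1/\varepsilon}$. Then $N\le n(2n)^{1/\varepsilon}$. One unclosed block may remain.

Number each $S_i$ from 0 so that strict language inclusion strictly increases the number. For the tuples of states of a block, the sum of the numbers takes at most $n$ values. So in a closed block, at least $N/n$ tuples have the same sum. Among them we choose a set of *codewords* whose size is a power of two and at least $N/(2n)\ge N^{1-\varepsilon}$. The unclosed block gets a single codeword.

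Distinct codewords $\vec q$ and $\vec p$ of a block have the same sum. Hence
$$L(q_i)\not\subseteq L(p_i)\quad\text{for some atom }i\text{ of the block.}\tag{2}$$
Together the blocks encode $b\le n$ bits, where
$$2^b\ge\mathrm{cap}(\Psi)^{1-\varepsilon}/(2n)^{1/\varepsilon}.\tag{3}$$

To *feed* a word to an atom, the domain follows a path on which this atom reads the word while every other atom $j$ reads its *waiting letter*, initially $e_j$. Nodes at which a player chooses carry waiting letters. This is possible because the atoms have disjoint propositions.

**Step 2.** We define the *ending* for a set $J$ of atoms and an assignment $\alpha:J\to\{0,1\}$. For $j\in J$, take the accepting cycle of condition 4 if $\alpha(j)=1$, and the rejecting cycle otherwise. Choose a state with a self-loop on this cycle, and call it the *base*.

The atoms of $J$ are treated in turn. A state of $S_j$ is named by the system if $\alpha(j)=1$, and by the environment otherwise. The domain feeds a word leading from the named state to the base. From then on, the waiting letter of $j$ is the letter of the self-loop. When all atoms of $J$ have been treated, the domain feeds their cycles in turn forever.

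If the true state of $j$ is named, then atom $j$ gets the truth value $\alpha(j)$. Since $\varphi$ is positive and not constant, the system wins the ending that assigns 1 to all atoms. The environment wins the ending that assigns 0 to all atoms.

**Step 3.** We define the *challenge* $(i,q,p)$, for $q,p\in S_i$ with $L(q)\not\subseteq L(p)$. As $\varphi$ is positive and depends on argument $i$, there is an assignment $\alpha_i$ to the other atoms under which $\varphi$ equals this argument.

In the challenge, atom $i$ reads a fixed word $uv^\omega\in L(q)\setminus L(p)$, one letter at every node. Simultaneously, the other atoms go through the ending for $\alpha_i$. The product of the automaton with itself provides such a word with $|uv|=O(n^2)$.

Suppose that all atoms are in their stores. If atom $i$ is in state $q$, it becomes true. The system can also make true every atom that $\alpha_i$ sets to 1, so it wins by monotonicity. If atom $i$ is in state $p$, the environment wins by the dual argument.

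**Step 4.** Let $G$ be a bit game with $b$ bits. The domain $A_G$ first leads all automata simultaneously to the codewords of the zero memory, padding shorter words with the letters $e_i$. For each location visited in $G$, it then sweeps through all blocks and does the following at each.

- The system announces a codeword $\vec q$.
- The environment may start any challenge $(i,q_i,p)$ with $i$ in the block.
- If it does not, the action of the location is evaluated on $\vec q$. This yields a codeword $\vec q\,'$, which equals $\vec q$ unless a bit of this block is changed. Each atom $i$ of the block is fed a word that leads from $q_i$ to $q'_i$ and visits every state of their strongly connected component.

After the sweep, the owner of the location chooses a successor. If instead the location is final or its assertion has failed, the domain enters the ending from Step 2 that favours the winner.

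It remains to assign the roles. Consider a play with infinitely many sweeps and only true announcements. The states that automaton $i$ visits infinitely often are exactly those of the component of $S_i$. All such plays therefore have the same winner, who depends only on $\Psi$ and the stores. *This player takes the role of Refuter*, and the other player takes the role of Prover.

All words used have length $O(n^2)$, and the domain remembers only one announced codeword at a time. So $A_G$ has size $|G|\cdot n^{O(1/\varepsilon)}$.

**Lemma 4.** *The player whose role wins $G$ wins the domain game for $\Psi$ on $A_G$.*

*Proof.* This player follows a winning strategy for $G$. If it is the system, it announces only true codewords, and wins every challenge by Step 3. If it is the environment, it challenges only the first false announcement, using (2), and wins that challenge by Step 3.

In both cases, a play without a challenge has only true announcements. It thus simulates a play of $G$ that the player wins. If the simulation stops, the player wins the ending by Step 2. If it does not stop, the player is Refuter, and wins by the choice of roles. ∎

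**Theorem 4.** *For every algorithm $\mathcal A$ and every $0<\varepsilon<1$ there is a constant $c$ with the following property. Let $\Psi$ be any separated formula such that $\mathcal A$, given $\Psi$, its automata and a domain, correctly solves all domain games for $\Psi$. Then there is a domain of size at most $\|\Psi\|^c$ on which $\mathcal A$ takes at least*
$$\mathrm{cap}(\Psi)^{1-\varepsilon}\big/\|\Psi\|^{c}$$
*steps.*

*Proof.* Let $y$ list $\Psi$, its automata, the stores, the assignments $\alpha_i$, the roles, and the words chosen above. Then $|y|=n^{O(1)}$. Let $\mathcal A'$ be the algorithm that, on input $(y,G)$, constructs $A_G$, runs $\mathcal A$, and outputs the role of the winner. It depends only on $\mathcal A$ and $\varepsilon$. By Lemma 4, it is correct for this $y$ and all games with $b$ bits.

If $b<3$, the claim is trivial by (3). Otherwise, Theorem 2 gives a game $G$ of size $n^{O(1)}$ on which $\mathcal A'$ takes at least $2^b/n^{O(1)}$ steps. If $\mathcal A$ takes $t$ steps on $A_G$, then $\mathcal A'$ takes at most $tn^{O(1)}$ steps. The bound now follows from (3). ∎

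**Remark 2.** The constant $c$ does not depend on $\Psi$. The theorem therefore applies to every class of separated formulas, however sparse, and to solvers designed for that class alone. Some independence between atoms is necessary, since a conjunction of $k$ identical atoms is no harder than one of them.

## 6 Matching Upper Bounds

In this section all atoms are guarantee or safety atoms with minimal automata. The proofs of Propositions 1 and 2 and of Theorem 5 are in the supplement.

Hausmann et al. (2025) solve Manna-Pnueli games along a DAG of subgames. We use the DAG whose nodes are tuples of strongly connected components, one from each automaton. A tuple is *open* if $\varphi$ remains non-constant after the atoms at $\emptyset$ and $\Sigma^\omega$ are replaced by 0 and 1. Let $\mathrm{dag}(\Psi)$ be the number of open tuples.

A letter is *idle* if it fixes all states. An automaton *stutters* if every transition enters a state that is fixed by the letter just read. This holds for the minimal automata of stutter-invariant properties.

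**Proposition 1.** *Let $\Psi$ be a separated combination of guarantee and safety atoms, each of whose minimal automata has an idle letter or stutters. Its game on a domain $A$ can be solved in time $\mathrm{cap}(\Psi)\cdot\mathrm{dag}(\Psi)\cdot(\|\Psi\|+|A|)^{O(1)}$.*

Thus Theorem 4 accounts for everything except the number of nodes of the DAG. Call a safety language $L$ *resettable* if $\emptyset\ne L\ne\Sigma^\omega$ and its nonempty residuals are mutually reachable. Conjunctions of resettable atoms have $\mathrm{dag}(\Psi)=1$. Taking $\varepsilon=1/2$ in Theorem 4 gives a dichotomy that needs no complexity assumption.

**Corollary 2.** *Let $\mathcal K$ be any class of formulas as in Proposition 1 on which $\mathrm{dag}(\Psi)$ is polynomially bounded in $\|\Psi\|$. The domain games for $\mathcal K$ are solvable in polynomial time if and only if $\mathrm{cap}(\Psi)$ is polynomially bounded in $\|\Psi\|$ on $\mathcal K$.*

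For a fixed pattern, we can drop the assumption on idling and stuttering. Let $L^{\wedge k}$ be the conjunction of $k$ copies of $L$ over disjoint propositions.

Let $L$ be resettable. The sets of state maps induced by the words of each positive length form a finite semigroup. So there is a length $m$ whose set $M$ satisfies $MM=M$. Let $Q_0$ be the set of nonempty residuals reached by words whose length is divisible by $m$, and put
$$\kappa(L)=\max_{f\in M}\,|Q_0f\setminus\{\emptyset\}|.$$
Informally, $\kappa(L)$ counts the states that a long common continuation can keep apart.

**Theorem 5.** *Fix a resettable $\omega$-regular safety language $L$. The game for $L^{\wedge k}$ on a domain $A$ can be solved in time $\kappa(L)^k(k+|A|)^{O(1)}$. No algorithm solves it in time $\theta^k(k+|A|)^{O(1)}$ for any $0<\theta<\kappa(L)$.*

**Example 2.** The buffer of Example 1 has $\kappa=m+1$, where $m$ is its number of places. The pattern $\mathsf G(a\to\mathsf Xb)$ has two nonempty residuals but $\kappa=1$, because the last letter determines the nonempty residual.

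The pattern "after $a$, no $c$ occurs before the next $b$" has $\kappa=2$. The bad prefixes of $k$ copies are accepted by an NFA with $k+2$ states and propositional transition labels. So the base 2 of the subset construction cannot be improved by any algorithm for games with NFA objectives.

States that cannot be reused behave differently. Conjunctions of reachability objectives are solvable in polynomial space (Fijalkow and Horn 2010), so a superpolynomial lower bound for them would separate P from PSPACE. A conditional bound completes the picture. SETH (Impagliazzo and Paturi 2001) implies that satisfiability of CNF formulas with $v$ variables is not decidable in time $2^{(1-\delta)v}$ times a polynomial, for any $\delta>0$.

**Proposition 2.** *Fix an $\omega$-regular guarantee or safety language $L$ with an idle letter and $\rho\ge2$ nonempty residuals. The game for $L^{\wedge k}$ on a domain $A$ can be solved in time $\rho^k(k+|A|)^{O(1)}$. Under SETH, the base $\rho$ cannot be decreased.*

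For "eventually $a$" we have $\rho=2$. Under SETH, the factor 2 that each such local event contributes to the DAG of a Manna-Pnueli game is therefore optimal as well.

## 7 Discussion

For guarantee and safety synthesis, explicit construction of the arena has the optimal worst-case exponent. In domain games, the reusable part of the product must be paid for by every separated formula. Our hard instances are obtained by diagonalization and depend on the solver, so they are consistent with the good performance of symbolic tools on benchmarks. They show that such gains must come from properties of the particular domain, or from propositions shared between atoms.

Two limits remain. First, our bounds concern deterministic algorithms, and extending them to randomized ones would separate BPP from EXPTIME. Second, Theorem 4 covers recurrence and persistence atoms, but we do not prove that it is tight for them. For $k$ request-response atoms it gives $2^{(1-\varepsilon)k}$ up to polynomial factors, whereas the classical Büchi algorithm on the product gives $4^k$. We do not know the true base.

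## Supplement to "Matching Upper Bounds"

**Full proof of Proposition 1.** Construct the reachable part of the product of $A$ with the automata. A product node consists of a domain node $v$ and the states reached after reading the label of $v$. Replace every node whose tuple of components is not open by a winning or a losing sink. As $\varphi$ is positive, two evaluations of $\varphi$ suffice to test openness.

At $v$, the state of automaton $i$ is fixed by a letter that depends only on $v$ and $i$, namely the idle letter or the label of $v$. Within one component, the states fixed by this letter, if there are any, form a store or consist of a single sink. So there are at most $|A|\cdot\mathrm{cap}(\Psi)\cdot\mathrm{dag}(\Psi)+2$ product nodes.

All plays that eventually remain in the same strongly connected component of the product have the same winner. Processing the components bottom-up, with one attractor computation each, solves the game in time linear in the size of the product. ∎

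**Full proof of Theorem 5.** Write $\kappa=\kappa(L)$. For the upper bound, solve the safety game on the reachable product, merging all nodes that have an empty residual.

To count the other nodes, cut a finite play into segments of $m$ nodes. At each cut, every automaton is in $Q_0$. Fix the last complete segment and the incomplete segment after it. There are $O(|A|^{2m})$ choices for these, and each leaves at most $\kappa$ possible states for each automaton. Plays shorter than $m$ contribute $O(|A|^m)$ further nodes. So the product has $O(|A|^{2m}\kappa^k)$ nodes, and $m$ is a constant.

For the lower bound, let the minimal automaton read words of length $m$ as single letters. We show that this automaton has a store of size $\kappa$.

Since $MM=M$, every $f\in M$ is a product of $|M|+2$ elements of $M$. Two of its proper nonempty prefix products coincide. Hence $f=f_1gf_2$ with $f_1,g,f_2\in M$ and $f_1g=f_1$. It follows that $f=f_1ef_2$, where $e\in M$ is an idempotent power of $g$. As $Q_0f_1\subseteq Q_0\cup\{\emptyset\}$, we get
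$$|Q_0f\setminus\{\emptyset\}|\le|Q_0e\setminus\{\emptyset\}|.$$
So the maximum defining $\kappa$ is attained at an idempotent $e$. Put $S=Q_0e\setminus\{\emptyset\}$, a subset of $Q_0$.

The states of $S$ are fixed by a letter that induces $e$, and they accept different languages. Their self-loops are accepting, and the rejecting sink is reachable from them. For mutual reachability, let $u$ lead from the initial state to $q\in Q_0$, with $|u|$ divisible by $m$. Since $L$ is resettable, some word $v$ leads back. Then $v(uv)^{m-1}$ also leads back, and its length is divisible by $m$. Thus $S$ is a store.

The conjunction of $k$ copies of this automaton is separated, has size polynomial in $k$, and has capacity at least $\kappa^k$. A domain for it becomes an equivalent domain for $L^{\wedge k}$ when each node is expanded into a path of $m$ nodes. By Theorem 4, an algorithm with running time $\theta^k(k+|A|)^{O(1)}$ would give $\kappa^{(1-\varepsilon)k}\le\theta^kk^{O(1)}$ for each fixed $\varepsilon$ and all large $k$. Hence $\theta\ge\kappa$. ∎

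**Full proof of Proposition 2.** For the upper bound, merge all product nodes that have an empty residual, and solve the resulting reachability or safety game.

For the lower bound, we group variables in the manner of Lokshtanov, Marx, and Saurabh (2011). It suffices to consider $1<\theta<\rho$. As in Step 1 of Section 5, there are at least $\rho^g/(g\rho)$ tuples of $g$ nonempty residuals such that any two satisfy (2). Choose constants $g$ and $j$ with $\theta^g<2^j\le\rho^g/(g\rho)$. A block of $g$ atoms then encodes $j$ Boolean variables.

Given a CNF formula with $v$ variables and no empty clause, use $\lceil v/j\rceil$ blocks. Atoms wait on the idle letter. The system chooses a codeword for each block in turn, and the domain leads the automata of that block to it. The environment then chooses a clause. The system selects a block and announces a codeword for it that satisfies a literal of the clause.

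The environment may choose one atom of this block and challenge its announced state with a distinguishing word, as in Step 3 of Section 5. For every unchallenged atom, the system names a state, and the domain feeds a finite word after which idling forever is accepted from that state. Such a word exists for every nonempty residual. It is empty for a safety language, and it leads to $\Sigma^\omega$ for a guarantee language.

By (2), the system wins exactly when its announcement is true. So it wins the game if and only if the formula is satisfiable. The domain has polynomial size, and $k=g\lceil v/j\rceil$. An algorithm with base $\theta$ would therefore decide satisfiability in time $(\theta^{g/j})^v$ times a polynomial. Since $\theta^{g/j}<2$, this contradicts SETH. ∎
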